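# A Square Root Law for Polynomial Lags in Joint Mean and Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Joint mean and covariance models often describe the generalized autoregressive parameters by a polynomial in the time lag. We ask how many powers of the lag a variable selection method must retain, and what happens to inference on the mean when there are too few. We consider $m\to\infty$ equally spaced Gaussian measurements per subject, with stationary short-memory errors whose spectral density is positive. For polynomials of degree less than $q$ with $q^2/m\to c$, the best attainable innovation variance has a limit $V(c)$, given by a Wiener–Hopf equation on $[0,c]$. If the errors are correlated and the correlations decay geometrically, the Kullback–Leibler loss per measurement of the best choice of $q$ powers tends to zero if and only if $q^2/m\to\infty$. We also study maximum likelihood with a polynomial mean of fixed degree, a constant innovation variance and $n\gg m^2$ subjects. When $q\to\infty$ and $c<\infty$, the estimator of the mean is efficient, but its asymptotic variance is $1-V'(c)/V(c)\ge1$ times the variance reported by the inverse information. For AR(1) errors this factor is $1/(1-\rho^2e^{-c})$.

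## 1 Introduction

A covariance model for longitudinal data determines both the weights used to estimate the mean and the standard errors attached to the estimates. Pourahmadi [13] built such models from the modified Cholesky decomposition, which regresses each measurement on the earlier ones. The regression coefficients are unconstrained, and they are commonly taken to be a polynomial in the time lag, much as in Almon's distributed lag model [1]. Pan and MacKenzie [11] studied the choice of the degrees, and Ye and Pan [17] developed the approach for estimating equations.

Kou and Pan [8] select the terms of these models by penalized likelihood. They suggest the powers of the lag as covariates for stationary growth curve data, and they prove oracle properties when the number of parameters diverges. Their theory keeps the number $m$ of measurements per subject fixed and assumes a correct model. Yet even an AR(1) series is not sparse in these covariates. Its autoregressive parameters vanish at $m-2$ of the $m-1$ lags, so by Descartes' rule of signs an exact fit needs $m-1$ powers. It is therefore natural to ask how many powers an approximate fit needs. Work on high-dimensional Cholesky factors, such as [2, 6], uses banding or sparsity of the entries and does not address this question.

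We show that the critical number of powers is $\sqrt m$, and we calculate the fit throughout the critical range. We prove that selecting the powers freely, with no bound on their degrees, cannot lower this order. We also show that, with a constant innovation variance, the error in the usual variance formula for the mean is the logarithmic derivative of the limiting fit. The formula can then be badly liberal, and in our limits it is never conservative, whatever the signs of the correlations. To our knowledge these results are new.

Several ingredients have earlier sources. The scale $\sqrt m$ is familiar for polynomials on $m$ equally spaced points [4, 10]. Our limiting spaces are the ranges of the discrete Laguerre kernels of Borodin and Olshanski [3], and the convergence to them is a limit transition of the kind studied there. The limiting prediction problem is of the type treated in Krein's continuous analogue of orthogonal polynomials [9]. Our comparisons between sets of powers are discrete versions of Smith's improvement theorem [14].

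Section 2 gives the model, the limiting fit and the result on standard errors. Section 3 treats arbitrary sets of powers. Section 4 works out the AR(1) case, and Section 5 discusses the scope of the results. Appendix A contains the calculations for the limit problem, and Appendix B proves the theorems.

## 2 Polynomial Lag Models for Stationary Errors

### 2.1 Joint Mean and Covariance Models

Each of $n$ subjects is measured at times $j=1,\dots,m$. The working covariance matrix is $T^{-1}DT^{-T}$, where $T$ is unit lower triangular with entries $-\phi_{jk}$ below the diagonal and $D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_m^2)$. The joint model is

$$
\mu_j=\mathbf x_j^T\boldsymbol\beta,\qquad \phi_{jk}=\phi(j-k)=\sum_{s\in S}\gamma_s(j-k)^s,\qquad \log\sigma_j^2=\mathbf h_j^T\boldsymbol\lambda. \tag{1}
$$

Here $\mathbf x_j=(1,j,\dots,j^{p-1})^T$, and $X$ is the matrix with rows $\mathbf x_j^T$. The selected powers form a finite set $S$ of nonnegative integers, and $\mathcal P_S$ is the space of polynomials that they span. When $S=\{0,\dots,q-1\}$ we write $q$ in place of $S$. We always take $1\le q\le m-1$.

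### 2.2 Kullback–Leibler Loss and Maximum Likelihood

Let $\Sigma$ be the true covariance matrix, and let $v_j=(T\Sigma T^T)_{jj}$ be the true variance of the $j$th working innovation. Twice the Kullback–Leibler loss per measurement of the working covariance is

$$
\frac1m\sum_{j=1}^m\Big(\log\sigma_j^2+\frac{v_j}{\sigma_j^2}-1\Big)-\frac1m\log|\Sigma|. \tag{2}
$$

Define

$$
R_m(S)=\inf_{\phi\in\mathcal P_S}\frac1m\sum_{j=1}^m\log v_j-\frac1m\log|\Sigma|,\qquad V_m(S)=\min_{\phi\in\mathcal P_S}\frac1m\sum_{j=1}^m v_j .
$$

Then $R_m(S)$ is the least loss when $D$ is unrestricted, so it bounds the loss under every model for the innovation variances. When $D=\sigma^2I$, the best value of $\sigma^2$ is $V_m(S)$.

We write $(\hat{\boldsymbol\beta},\hat T,\hat\sigma^2)$ for the maximum likelihood estimator with $\phi\in\mathcal P_q$ and $D=\sigma^2I$. The profile likelihood of $\phi$ depends only on the sample covariance matrix and on the sample mean modulo the column space of $X$. Any ties are broken by a measurable function of these statistics.

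### 2.3 Asymptotic Properties

All limits are taken as $m\to\infty$. We use the following conditions.

(A1) The responses $\mathbf y_1,\dots,\mathbf y_n$ are independent $\mathcal N_m(X\boldsymbol\beta_0,\Sigma)$ vectors with $\Sigma=(r_{j-k})$. Neither $p$ nor the autocovariance sequence $(r_h)$ depends on $m$.

(A2) $\sum_h h^2|r_h|<\infty$, and $f(\omega)=\sum_{h\in\mathbb Z}r_he^{ih\omega}$ is positive for all $\omega$.

(A3) $m^2/n\to0$.

When $q$ has order $\sqrt m$, (A3) is the condition $s_n^4/n\to0$ that [8] imposes on the number $s_n$ of parameters.

Let $f_0=f(0)$ be the long-run variance, and let $\sigma_\infty^2$ be the error variance of prediction from the infinite past. Put $\bar r_k=\sum_{h\ge k}r_h$ and $\Lambda_k(t)=e^{-t/2}L_k(t)$, where $L_k$ is the Laguerre polynomial with $L_k(0)=1$. Define

$$
b(t)=\sum_{k\ge0}r_{k+1}\Lambda_k(t)\quad(t\ge0),\qquad \kappa(t)=-\sum_{k\ge0}\bar r_{k+1}\Lambda_k(|t|).
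$$

For $0\le c<\infty$, let $u_c$ solve the Wiener–Hopf equation

$$
f_0u_c(t)+\int_0^c\kappa(t-s)u_c(s)\,ds=b(t),\qquad 0\le t\le c, \tag{3}
$$

and put

$$
V(c)=r_0-\int_0^c b(t)u_c(t)\,dt,\qquad V(\infty)=\sigma_\infty^2 .
$$

Appendix A shows that (3) has a unique continuous solution. It also shows that $V$ is continuously differentiable and nonincreasing, from $V(0)=r_0$ to the limit $\sigma_\infty^2$.

**Theorem 1** *Assume (A1)–(A2), and let $q^2/m\to c\in[0,\infty]$. Then*

$$
V_m(q)\to V(c)\qquad\text{and}\qquad R_m(q)\to\log\{V(c)/\sigma_\infty^2\}.
$$

*If also $m/n\to0$, then $\hat\sigma^2\to V(c)$ in probability.*

Thus a polynomial of degree $o(\sqrt m)$ has the same limiting loss as working independence. For no value of $c$ does a richer model for the innovation variances reduce the limiting loss.

### 2.4 Standard Error Formula

The inverse information estimates the covariance matrix of $\hat{\boldsymbol\beta}$ by

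$$
\widehat{\mathrm{Cov}}(\hat{\boldsymbol\beta})=\hat\sigma^2\,(nX^T\hat T^T\hat TX)^{-1}. \tag{4}
$$

This is the mean block of formula (13.5) of [8] in the oracle case, where the penalty term vanishes. For a nonrandom vector $\boldsymbol\xi\ne\mathbf 0$, which may depend on $m$, define

$$
Z=\frac{\boldsymbol\xi^T(\hat{\boldsymbol\beta}-\boldsymbol\beta_0)}{\{\boldsymbol\xi^T\widehat{\mathrm{Cov}}(\hat{\boldsymbol\beta})\boldsymbol\xi\}^{1/2}},\qquad F(c)=1-\frac{V'(c)}{V(c)}\ge1 .
$$

Let $\hat{\boldsymbol\beta}_G$ be the generalized least squares estimator that uses the true $\Sigma$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2** *Assume (A1)–(A3). Let $q\ge2p-1$ be nonrandom, with $q^2/m\to c<\infty$.*

*(a) For every $z>0$,*

$$
\limsup P(|Z|\le z)\le2\Phi\big(z/\sqrt{F(c)}\big)-1 .
$$

*(b) If $q\to\infty$, then $Z\to\mathcal N(0,F(c))$ in distribution. Moreover, $\boldsymbol\xi^T(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_G)$ divided by the standard deviation of $\boldsymbol\xi^T\hat{\boldsymbol\beta}_G$ tends to zero in probability.*

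Part (a) allows a fixed degree. In that case $c=0$, and Lemma 1 below gives

$$
F(0)=\frac{(r_0+f_0)^2}{4r_0f_0},
$$

which exceeds one unless $f_0=r_0$.

The efficiency in (b) parallels Grenander's theorem on least squares estimation of trends [5]. It is also well known that misspecification can invalidate the inverse information [16]. Theorem 2 gives the size of the error and shows that it has a fixed sign. By contrast, working independence gives conservative intervals when $f_0<r_0$.

## 3 Variable Selection when the Number of Measurements $m\to\infty$

A penalized likelihood method need not select consecutive powers, and one might hope that a few well-chosen powers would suffice. Let

$$
\bar R_m(q)=\inf_{|S|\le q}R_m(S),
$$

where there is no bound on the elements of $S$.

**Theorem 3** *Assume (A1)–(A2).*

*(a) If $q^2/m\to0$, then $\bar R_m(q)\to\log(r_0/\sigma_\infty^2)$, the limiting loss of working independence.*

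*(b) Suppose that $r_h$ decays geometrically and that $r_h\ne0$ for some $h\ge1$. Then $\bar R_m(q)\to0$ if and only if $q^2/m\to\infty$.*

*(c) If $r_h=r_0\rho^{|h|}$ with $0<\rho<1$, then $V_m(S)\ge V_m(q)$ for every $m$ and every $S$ with $|S|=q$.*

Part (b) covers every ARMA process with a positive, nonconstant spectral density. Since the bound is deterministic, it applies to every penalty, tuning rule and number of subjects. Under the assumptions of (b), if the loss (2) of an estimator in model (1) tends to zero in probability, then the number of its nonzero coefficients $\hat\gamma_s$, divided by $\sqrt m$, tends to infinity in probability.

## 4 First-Order Autoregressive Errors

Let $r_h=r_0\rho^{|h|}$ with $|\rho|<1$. Then $\sigma_\infty^2=r_0(1-\rho^2)$ and $f_0=\sigma_\infty^2/(1-\rho)^2$. The generating function of the Laguerre polynomials gives

$$
b(t)=\frac{r_0\rho}{1-\rho}\exp\Big\{-\frac{(1+\rho)t}{2(1-\rho)}\Big\},\qquad \kappa(t)=-\frac{b(|t|)}{1-\rho}.
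$$

Substitution shows that (3) is solved by

$$
u_c(t)=\frac{\rho\,(e^{-t/2}-\rho e^{t/2-c})}{1-\rho^2e^{-c}},
$$

and that $\int_0^c bu_c=r_0\rho^2(1-e^{-c})/(1-\rho^2e^{-c})$. Therefore

$$
\frac{V(c)}{\sigma_\infty^2}=F(c)=\frac1{1-\rho^2e^{-c}} .
$$

For $\rho>0$, Theorem 3(c) shows that $V(c)$ is also the limit of $V_m(S)$ for the best set of $q$ powers. Table 1 evaluates the coverage given by Theorem 2(b). Its entries are limits and are not simulation results.

**Table 1** Limiting coverage of nominal 95% intervals for the mean parameters

| $\rho$ | $c=0$ | $c=0.5$ | $c=1$ | $c=2$ |
|---|---|---|---|---|
| ±0.5 | 0.91 | 0.93 | 0.94 | 0.95 |
| ±0.8 | 0.76 | 0.87 | 0.91 | 0.94 |
| ±0.9 | 0.61 | 0.84 | 0.90 | 0.94 |

By Theorem 2(a), the column $c=0$ also bounds from above the limiting coverage when a linear trend is fitted with a cubic in the lag.

## 5 Discussion

For long stationary series, the adequacy of a lag polynomial is governed by $q^2/m$. A low degree that serves for a dozen visits loses its value as the series lengthens, and selection among the powers does not change the required order. The difficulty lies in the candidate covariates: a single indicator of lag one represents the autoregressive parameters of an AR(1) series exactly. This suggests including indicators of the first few lags in the initial model.

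Our results assume common, equally spaced times and a fixed short-memory covariance. They do not cover irregular visits or random subject effects. Theorem 2 also requires a constant working innovation variance and a nonrandom degree, so it does not describe inference after a data-driven choice of $q$.

## Appendix A: The Limit Problem and Discrete Orthogonal Polynomials

Sequences are indexed by $\mathbb Z$, $\delta_l$ is the unit sequence at $l$, and $\|\cdot\|$ is the Euclidean norm. Put $\|g\|_f^2=\sum_{k,l}r_{k-l}g_kg_l$. This lies between $f_-\|g\|^2$ and $f_+\|g\|^2$, where $f_-=\min f>0$ and $f_+=\max f$. The letter $C$ denotes constants that do not depend on $m$, $n$, $q$ or the summation indices, though they may depend on a bound for $q^2/m$.

The functions $\Lambda_k$ form an orthonormal basis of $L^2(0,\infty)$. They satisfy $|\Lambda_k|\le1$ and $\Lambda_k'=-\frac12\Lambda_k-\sum_{j<k}\Lambda_j$, so (A2) makes $b$ and $\kappa$ bounded and Lipschitz. The map

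$$
(Uu)_l=\int_0^\infty u(t)\Lambda_{l-1}(t)\,dt,\qquad l\ge1,
$$

is unitary onto the square summable sequences supported on $l\ge1$. Put $\mathcal H_c=UL^2(0,c)$.

**Lemma 1** *For $0\le c<\infty$, equation (3) has a unique continuous solution. The sequence $\phi^c=Uu_c$ is the unique minimizer of $\|\delta_0-\phi\|_f^2$ over $\mathcal H_c$, and the minimum is $V(c)$. With $a=1-u_c(0)$ and $\psi^c=\delta_0-\phi^c$,*

$$
V'(c)=-f_0u_c(c)^2,\qquad f_0a^2=V(c)-V'(c),\qquad f_0a=\sum_{k\ge0}\bar r_k\psi^c_k. \tag{5}
$$

*Proof* Let $\zeta_l(t)=\Lambda_{l-1}(t)1_{t>0}$ for $l\ge1$, and $\zeta_l(t)=-\Lambda_{-l}(-t)1_{t<0}$ for $l\le0$. These functions form an orthonormal basis of $L^2(\mathbb R)$. Their Fourier transforms are $(1-z)z^{l-1}$, where $z=(i\omega-\frac12)/(i\omega+\frac12)$. Hence the shift of sequences corresponds to multiplication by $z$, and $z^h-1$ is the transform of $-\sum_{l=1}^h\zeta_l$. Since $\sum_hr_hz^h=f_0+\sum_{h\ge1}r_h(z^h+z^{-h}-2)$, the Toeplitz operator $(r_{k-l})$ becomes $v\mapsto f_0v+\kappa*v$ in this basis. Consequently

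$$
\|\delta_0-Uu\|_f^2=r_0-2\int bu+\int u\,(f_0u+\kappa*u),\qquad u\in L^2(0,c).
$$

This quadratic is strongly convex and has normal equation (3). Its minimizer has a continuous version because $b-\kappa*u$ is continuous. For $c=0$, (3) just says $f_0u_0(0)=b(0)$. This proves the first two assertions.

Extend $u_c$ by zero outside $[0,c]$. The spaces $\mathcal H_c$ increase continuously, so $c\mapsto u_c$ is continuous in $L^2$. Thus $(b-\kappa*u_c)(t)$ is jointly continuous in $(c,t)$, and it equals $f_0u_c(t)$ for $t\le c$. For $c<c'$, the two normal equations give

$$
V(c)-V(c')=\int_c^{c'}u_{c'}\,(b-\kappa*u_c).
$$

The first identity in (5) follows.

The function $v=e^{t/2}1_{t<0}+u_c$ represents $-\psi^c$. Put $y=\kappa*v$, which is bounded and Lipschitz. The normal equation says that $y=-f_0u_c$ on $[0,c]$, so

$$
V(c)=\int v\,(f_0v+y)=f_0+\int_{-\infty}^0e^{t/2}y(t)\,dt .
$$

Because $\kappa'$ is odd, $\int vy'=0$. Integrating by parts on $(-\infty,0)$, we get

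$$
0=-f_0u_c(0)-\tfrac12\{V(c)-f_0\}-\tfrac12f_0\{u_c(c)^2-u_c(0)^2\}.
$$

Thus $V(c)=f_0\{a^2-u_c(c)^2\}$, which is the second identity. Finally, (3) at $t=0$ reads $f_0u_c(0)-\sum_{k\ge1}\bar r_k\phi^c_k=\bar r_1$. Since $\bar r_0+\bar r_1=f_0$, this is the third identity. □

We now turn to finite $m$. In norms, inner products and matrices, a lag polynomial $g$ stands for the sequence equal to $g(l)$ on $1\le l\le m-1$ and to zero elsewhere. Expressions such as $g(0)$ still denote values of the polynomial. Let $T_g$ be the lower triangular Toeplitz matrix with first column $(g_0,\dots,g_{m-1})^T$. With $w_l=1-l/m$, define

$$
\langle\eta,g\rangle_w=\sum_{l=0}^{m-1}w_l\eta_lg_l,\qquad B(\eta,g)=\frac1m\mathrm{tr}(T_\eta\Sigma T_g^T)=\sum_{k,l=0}^{m-1}w_{\max(k,l)}r_{k-l}\eta_kg_l .
$$

We have $\|T_g\|_F^2=m\|g\|_w^2$, and hence $f_-\|g\|_w^2\le B(g,g)\le f_+\|g\|_w^2$. For $\psi=\delta_0-\phi$,

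$$
T=T_\psi,\qquad v_j=\|\psi1_{[0,j-1]}\|_f^2,\qquad \frac1m\sum_jv_j=B(\psi,\psi).
$$

For $0\le k<m$, the Hahn polynomials with parameters $(0,0,m-1)$ are

$$
Q_k(x)=\sum_{j=0}^k\frac{(-k)_j(k+1)_j(-x)_j}{(1-m)_j\,(j!)^2}.
$$

Put

$$
\pi_k=\prod_{j=1}^k\frac{m+j}{m-j},\qquad K_k(l)=Q_k(l-1)-Q_k(l),\qquad N_k(l)=l(m-l)K_k(l).
$$

We have $Q_k(0)=1$ and $Q_k(m-1-x)=(-1)^kQ_k(x)$, and the Chu–Vandermonde formula gives $Q_k(-1)=\pi_k$. The orthogonality relation and the difference equation [7, Sect. 9.5] are

$$
\sum_{x=0}^{m-1}Q_k(x)Q_j(x)=\frac{m\pi_k}{2k+1}1_{j=k},\qquad N_k(x+1)-N_k(x)=k(k+1)Q_k(x). \tag{6}
$$

The polynomials $K_1,\dots,K_q$ form a basis of $\mathcal P_q$. For $g\in\mathcal P_k$, summation by parts gives

$$
\langle K_k,g\rangle_w=g(0)+\sum_{x=0}^{m-1}Q_k(x)\{w_{x+1}g(x+1)-w_xg(x)\}=g(0), \tag{7}
$$

because the expression in braces has degree less than $k$. From (7), the symmetry of $Q_k$ and (6), respectively, we obtain

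$$
\langle K_j,K_k\rangle_w=\pi_{\min(j,k)}-1,\qquad \|K_k\|^2=2(\pi_k-1),\qquad \sum_{l=1}^{m-1}K_j(l)N_k(l)=\frac{mk(k+1)\pi_k}{2k+1}1_{j=k}. \tag{8}
$$

Also $\pi_k-\pi_{k-1}\ge2k/m$, and $\pi_k-1\le Ck^2/m$ when $k^2/m$ is bounded.

Suppose that $k^2/m\to t<\infty$. Termwise convergence gives $Q_k(x)\to L_x(t)$ for each integer $x\ge0$. So, for $l\ge1$,

$$
K_k(l)\to L_{l-1}(t)-L_l(t)=\int_0^tL_{l-1}(s)\,ds=K^t_l,\qquad\text{where } K^t=U(e^{s/2}1_{[0,t]}).
$$

Moreover $\|K_k\|_w^2=\pi_k-1\to e^t-1=\|K^t\|^2$. Pointwise convergence together with convergence of the norms yields

$$
\|\sqrt w\,K_k-K^t\|\to0,\qquad \|K_k-K^t\|_w\to0. \tag{9}
$$

## Appendix B: Proofs of Theorems

**Lemma 2** *Let $\phi^{(m)}$ be lag sequences for which $m^{-1}\sum_j\log v_j$ is bounded above. Then $\sum_{l<\vartheta m}(\phi_l^{(m)})^2$ is bounded for each $\vartheta\in(0,1)$. Every subsequence has a further subsequence along which $\phi^{(m)}$ converges pointwise to a square summable $\phi^\circ$, and*

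$$
\liminf\frac1m\sum_j\log v_j\ge\log\|\delta_0-\phi^\circ\|_f^2 .
$$

*Proof* We have $v_j\ge f_-s_j$, where $s_j=1+\sum_{l<j}(\phi^{(m)}_l)^2$ is nondecreasing and at least one. Hence $(1-\vartheta)\log s_{\lceil\vartheta m\rceil}$ is bounded. A diagonal argument gives $\phi^\circ$. For each $x\in(0,1)$, the truncation of $\phi^{(m)}$ to $l<xm$ converges weakly to $\phi^\circ$, so $\liminf v_{\lceil xm\rceil}\ge\|\delta_0-\phi^\circ\|_f^2$. Since $v_j\ge f_-$, Fatou's lemma in $x$ completes the proof. □

**Proof of Theorem 1** Finite linear combinations of the $K^t$ with $0<t<c$ are dense in $\mathcal H_c$. By (9), each such combination $\phi$ is approximated in $\|\cdot\|_w$ by elements of $\mathcal P_q$. Also $B(\delta_0-\phi,\delta_0-\phi)$ is a Cesàro mean converging to $\|\delta_0-\phi\|_f^2$. Hence $\limsup V_m(q)\le V(c)$.

For the lower bound, take $\phi^{(m)}\in\mathcal P_q$ and $\phi^\circ$ as in Lemma 2. We claim that $\phi^\circ\in\mathcal H_c$. This is trivial if $c=\infty$. Otherwise apply (7) with $\lceil\vartheta m\rceil$ in place of $m$. In the corresponding inner product, $\phi^{(m)}$ has bounded norm and is orthogonal to $K_k-K_{k'}$ whenever $k,k'\ge q$. By (9), $\phi^\circ$ is orthogonal to $K^t-K^{t'}$ for all $t,t'>c/\vartheta$. So $U^{-1}\phi^\circ$ vanishes almost everywhere on $(c/\vartheta,\infty)$, and the claim follows on letting $\vartheta\uparrow1$.

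Lemma 2 and Jensen's inequality now give

$$
\log V(c)-o(1)\le\inf_{\phi\in\mathcal P_q}\frac1m\sum_j\log v_j\le\log V_m(q)\le\log V(c)+o(1).
$$

The determinant $|\Sigma|$ is the product of the finite-past prediction variances, so $m^{-1}\log|\Sigma|\to\log\sigma_\infty^2$. This proves both deterministic limits. For $c<\infty$, the argument and the uniqueness in Lemma 1 also show that the minimizer $\phi^*$ defining $V_m(q)$ converges pointwise to $\phi^c$.

Let $\tilde\Sigma$ be the centred sample covariance matrix with divisor $n$, and let $\bar{\mathbf e}=\bar{\mathbf y}-X\boldsymbol\beta_0$. Then

$$
m\hat\sigma^2=\min_{\phi\in\mathcal P_q,\ \boldsymbol\beta}\big\{\mathrm{tr}(T\tilde\Sigma T^T)+\|T(\bar{\mathbf y}-X\boldsymbol\beta)\|^2\big\}. \tag{10}
$$

This lies between the minima of $\mathrm{tr}(T\tilde\Sigma T^T)$ and of $\mathrm{tr}\{T(\tilde\Sigma+\bar{\mathbf e}\bar{\mathbf e}^T)T^T\}$. For Gaussian samples with $m/n\to0$ and bounded $\|\Sigma\|_{op}$, both $\|\tilde\Sigma-\Sigma\|_{op}$ and $\|\bar{\mathbf e}\|$ are $O_p(\sqrt{m/n})$; see [15, Sect. 4.7]. Hence $\hat\sigma^2=\{1+o_p(1)\}V_m(q)$. □

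Theorem 2 depends on sums of $\phi^*$ over order $m$ lags, which pointwise convergence does not control. The next two lemmas provide the necessary bounds. In both, $q^2/m\to c<\infty$ and $m$ is large.

**Lemma 3** *Write $\phi^*=\sum_{k=1}^q\alpha_kK_k$ and $\alpha_0=1-\sum_{k=1}^q\alpha_k$. Then $|\alpha_k|\le Cm^{-1/2}$ for $1\le k<q$, $\alpha_0\to a$, and $\sum_{k=0}^q|\alpha_k|\le C$.*

*Proof* Put $\psi=\delta_0-\phi^*$. Then $\|\psi\|_w\le C$, and $B(\psi,g)=0$ for all $g\in\mathcal P_q$. Let

$$
M=\|\psi\|,\qquad J=1+|\alpha_q|\,\|K_q\|.
$$

The main task is to bound the unweighted norm $M$.

*Step 1.* Let $\eta$ and $g$ be supported on $\{0,\dots,m-1\}$, and put $G_l=w_lg_l$. The definition of $B$ gives

$$
B(\eta,g)-f_0\langle\eta,g\rangle_w=\sum_{h\ge1}r_h\sum_l\eta_l\Big(G_{l+h}-2G_l+G_{l-h}-\frac hm g_{l-h}\Big).
$$

By (A2), the right side is at most $C\|\eta\|(\|\nabla^2G\|+\|g\|/m)$ in absolute value, where $\nabla$ is the difference operator on $\mathbb Z$.

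For $1\le k<q$, take $g^k(l)=(l/m)K_k(l)$, which belongs to $\mathcal P_q$. Then $G=N_k/m^2$ on $\{0,\dots,m\}$. By (6) and (8),

$$
\|\nabla^2G\|=\sqrt{2\pi_k}\,k(k+1)/m^2,\qquad \|g^k\|\le\|K_k\|\le Ck/\sqrt m .
$$

Therefore

$$
|B(\eta,g^k)-f_0\langle\eta,g^k\rangle_w|\le C\|\eta\|\,km^{-3/2}. \tag{11}
$$

By (8), $|\langle\psi,g^k\rangle_w|\ge|\alpha_k|k/(2m)$. Taking $\eta=\psi$ in (11), we obtain

$$
|\alpha_k|\le CMm^{-1/2},\qquad 1\le k<q. \tag{12}
$$

*Step 2.* Let $0<\varepsilon<1$ and $k=\lfloor(1-\varepsilon)q\rfloor$. By (8),

$$
\langle\phi^*,K_q-K_k\rangle_w=\sum_{j=k+1}^q\alpha_j(\pi_j-\pi_k),\qquad \|K_q-K_k\|_w^2=\pi_q-\pi_k\ge\varepsilon q^2/m .
$$

Hence $|\alpha_q|\le C\sqrt m/(q\sqrt\varepsilon)+\sum_{k<j<q}|\alpha_j|$. The last sum has at most $\varepsilon q$ terms. From (12) and $\|K_q\|\le Cq/\sqrt m$, we get

$$
J\le C(\varepsilon^{-1/2}+\varepsilon M), \tag{13}
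$$

with $C$ independent of $\varepsilon$.

*Step 3.* Let $\varphi=\phi^*-\alpha_qK_q$, $\chi_l=\sqrt{l/m}$ and $g=\chi^2\varphi=\sum_{1\le k<q}\alpha_kg^k$. The normal equation gives $B(\varphi,g)=B(\delta_0-\alpha_qK_q,g)$. By (8), $\delta_0-\alpha_qK_q$ is $w$-orthogonal to every $g^k$ with $k<q$. Thus (11) and (12) give

$$
|B(\varphi,g)|\le CJMq^2/m^2\le CJM/m .
$$

On the other hand,

$$
B(\varphi,g)-B(\chi\varphi,\chi\varphi)=\frac12\sum_{k,l}w_{\max(k,l)}r_{k-l}(\chi_k-\chi_l)^2\varphi_k\varphi_l .
$$

Since $(\chi_k-\chi_l)^2\le|k-l|/m$ and $w_{\max(k,l)}\le\sqrt{w_kw_l}$, this is at most $C\|\varphi\|_w^2/m\le CJ^2/m$ in absolute value. Also $w_l\chi_l^2\ge1/(2m)$ for $1\le l<m$, so $B(\chi\varphi,\chi\varphi)\ge f_-\|\varphi\|^2/(2m)$. Hence $\|\varphi\|^2\le C(JM+J^2)$.

As $M\le J+\|\varphi\|$, it follows that $M\le CJ$. A small fixed $\varepsilon$ in (13) now gives $M\le C$, and (12) proves the first assertion.

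*Step 4.* Uniformly for $0\le k<m$,

$$
\sum_{l=1}^{m-1}w_{\max(k,l)}r_{k-l}=w_k(f_0-\bar r_k)+O(1/m).
$$

By (7), $\sum_kw_k\psi_k=\alpha_0$. The normal equation for the constant polynomial therefore reads

$$
f_0\alpha_0=\sum_kw_k\bar r_k\psi_k+O(M/\sqrt m).
$$

Here $\psi\to\psi^c$ pointwise, $|\psi_k|\le M\le C$ and $\sum_{k\ge0}|\bar r_k|<\infty$. Dominated convergence and (5) give $\alpha_0\to a$. Finally $\sum_{1\le k<q}|\alpha_k|\le C$, so $\alpha_q$ is bounded as well. □

**Lemma 4** *The matrices $E_k=I-T_{K_k}$ satisfy $\|E_k\|_{op}\le Ck^{1/3}$ for $1\le k\le q$.*

*Proof* We use an energy argument of Sonin's type. Let $Q$ equal $Q_k$ on $\{0,\dots,m-1\}$ and zero elsewhere, and put

$$
y(\theta)=\sum_{l=0}^m(Q(l)-Q(l-1))e^{i(2l-m)\theta}=-2i\sin\theta\sum_{x=0}^{m-1}Q_k(x)e^{i(2x+1-m)\theta}.
$$

The matrix $E_k$ is a section of the operator of convolution with $\nabla Q$, so $\|E_k\|_{op}\le Y=\max|y|$. By the symmetry of $Q_k$, $y$ is real or purely imaginary, and we may treat it as real. The maximum is attained at some $\theta_*\in(0,\pi/2]$.

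Parseval's identity gives $\int_0^\pi y^2\le C$ and $\int_0^\pi y'^2\le Cm^2$. Since $\sum_xQ_k(x)=0$, we have $y=O(\theta^2)$ at zero. As $m^2-(2l-m)^2=4l(m-l)$, the difference equation in (6) becomes

$$
y''+Wy=0,\qquad W(\theta)=m^2-\frac{k(k+1)}{\sin^2\theta}.
$$

The energy $\mathcal E=y'^2+Wy^2$ tends to zero at the origin, and $\mathcal E'=W'y^2\ge0$ on $(0,\pi/2]$. Averaging over $[\pi/4,\pi/2]$ gives $\mathcal E(\pi/4)\le Cm^2$. On that interval $W'\le Ck^2$, so

$$
0\le\mathcal E(\theta)\le\int_0^{\pi/2}W'y^2\le Cm^2,\qquad 0<\theta\le\pi/2. \tag{14}
$$

In particular, $0\le W(\theta_*)Y^2\le Cm^2$. If $W(\theta_*)\ge m^2/2$, then $Y\le C$.

Otherwise $\theta_*\le Ck/m$. On $[\theta_*,\pi/2]$ we have $W\ge0$, and hence $|y'|\le Cm$. So $|y|\ge Y/2$ on an interval of length $\min(Y,k)/(Cm)$ starting at $\theta_*$. On this interval $W'\ge m^3/(Ck)$. Now (14) gives $Y^2\min(Y,k)\le Ck$, and therefore $Y\le Ck^{1/3}$. □

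**Proof of Theorem 2** After reparameterizing, we may assume that $X^TX=I_p$ and $\|\boldsymbol\xi\|=1$. Let $\mathbf x$ be a unit vector in the column space of $X$. It consists of the values of a polynomial of degree less than $p$, so its extension by zero has total variation at most $Cm^{-1/2}$. By (A2), $\|\Sigma\mathbf x-f_0\mathbf x\|\le Cm^{-1/2}$. It follows that

$$
\sqrt n(\hat{\boldsymbol\beta}_G-\boldsymbol\beta_0)=\sqrt nX^T\bar{\mathbf e}+o_p(1),\qquad n\,\mathrm{Cov}(\hat{\boldsymbol\beta}_G)\to f_0I_p. \tag{15}
$$

Let $\psi^*=\delta_0-\phi^*$ and $T_*=T_{\psi^*}$. By Lemmas 3 and 4,

$$
T_*=\alpha_0I+\sum_{k=1}^q\alpha_kE_k,\qquad \|T_*\|_{op}\le Cq^{1/3}.
$$

*Estimation error.* We work on the event $\tilde\Sigma\ge(f_-/2)I$, whose probability tends to one. On this event the minimum in (10) is attained. Define $\tilde B$ as $B$ with $\tilde\Sigma$ in place of $\Sigma$. Let $\tilde\psi$ minimize $\tilde B(\psi,\psi)$ over $\delta_0-\mathcal P_q$, and put $\tilde T=T_{\tilde\psi}$. Note that $\tilde T$ is independent of $\bar{\mathbf e}$.

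Let $g\in\mathcal P_q$ with $\|g\|_w=1$. Since $n\tilde\Sigma$ is Wishart, $\tilde B(\psi^*,g)$ has mean $(1-1/n)B(\psi^*,g)=0$ and variance at most

$$
\frac{C\|T_g^TT_*\|_F^2}{nm^2}\le\frac{Cq^{2/3}}{nm}.
$$

Sum these variances over a $w$-orthonormal basis of $\mathcal P_q$, and use $\tilde B(\tilde\psi-\psi^*,g)=-\tilde B(\psi^*,g)$. This gives

$$
\|\tilde T-T_*\|_F^2=O_p(q^{5/3}/n). \tag{16}
$$

By independence, $\|\tilde T\bar{\mathbf e}\|^2=O_p(m/n)$. Comparing the minimum in (10) with the value at $(\tilde T,\boldsymbol\beta_0)$, we obtain

$$
(f_-/2)\|\hat T-\tilde T\|_F^2\le\mathrm{tr}(\hat T\tilde\Sigma\hat T^T)-\mathrm{tr}(\tilde T\tilde\Sigma\tilde T^T)\le\|\tilde T\bar{\mathbf e}\|^2=O_p(m/n). \tag{17}
$$

In particular, $\|\hat T-T_*\|_F=o_p(1)$.

*Part (a).* The sum $\sum_{j=1}^{m-l}x_jx_{j+l}$ is a polynomial in $l$ of degree at most $2p-1$ that vanishes at $l=m$. So it equals $w_lg(l)$ for some $g\in\mathcal P_{2p-1}$ with $g(0)=1$. By (7),

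$$
\mathbf x^TE_k\mathbf x=1-\langle K_k,g\rangle_w=0\qquad\text{for }k\ge2p-1 .
$$

The remaining indices $k\ge1$ are bounded and less than $q$, so they contribute $O(m^{-1/2})$ to $\mathbf x^TT_*\mathbf x$. Hence $\mathbf x^T\hat T\mathbf x\to a$ in probability, uniformly in $\mathbf x$. By the Cauchy–Schwarz inequality, $\|\hat T\mathbf x\|\ge|a|-o_p(1)$. By (5), $f_0a^2=V(c)F(c)>0$. Together with Theorem 1, this gives

$$
n\,\boldsymbol\xi^T\widehat{\mathrm{Cov}}(\hat{\boldsymbol\beta})\boldsymbol\xi\le V(c)/a^2+o_p(1)=f_0/F(c)+o_p(1). \tag{18}
$$

Both $\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_G$ and (4) are functions of $(\tilde\Sigma,\bar{\mathbf y}-X\hat{\boldsymbol\beta}_G)$, which is independent of $\hat{\boldsymbol\beta}_G$. Condition on this pair. Among intervals of a given length, a centred normal law gives the largest probability to the centred one. Thus (15) and (18) prove (a).

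*Part (b).* The vector $E_k\mathbf 1$ has entries $Q_k(0),\dots,Q_k(m-1)$. By (6) and Lemma 3,

$$
\|(T_*-\alpha_0I)\mathbf 1\|^2=m\sum_{k=1}^q\frac{\alpha_k^2\pi_k}{2k+1}\le C\{\log(2q)+m/q\}\le Cm/q .
$$

We can write $\mathbf x=A\mathbf 1$, where $A$ is the lower triangular Toeplitz matrix of the differences of $\mathbf x$. The total variation bound gives $\|A\|_{op}\le Cm^{-1/2}$. Lower triangular Toeplitz matrices commute, so

$$
\|T_*\mathbf x-\alpha_0\mathbf x\|\le Cq^{-1/2}.
$$

Reversal of time preserves the column space of $X$ and turns $T_*$ into $T_*^T$. So the same bound holds for $T_*^T$, and

$$
\|T_*^TT_*\mathbf x-\alpha_0^2\mathbf x\|\le C(\|T_*\|_{op}+|\alpha_0|)q^{-1/2}\le Cq^{-1/6}\to0 .
$$

By (16) and (A3), $\|T_*\|_{op}\|\tilde T-T_*\|_F=o_p(1)$. Consequently

$$
\|\hat TX-aX\|_F=o_p(1),\qquad \|\tilde T^T\tilde TX-a^2X\|_F=o_p(1).
$$

The second relation and the independence of $\tilde T$ and $\bar{\mathbf e}$ give

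$$
\sqrt nX^T\tilde T^T\tilde T\bar{\mathbf e}=a^2\sqrt nX^T\bar{\mathbf e}+o_p(1).
$$

By (17), replacing $\tilde T$ by $\hat T$ changes the left side by at most

$$
\sqrt n\,\|\hat T-\tilde T\|_F\big(\|\hat T\bar{\mathbf e}\|+\|\tilde TX\|_F\|\bar{\mathbf e}\|\big)=O_p(m/\sqrt n)=o_p(1).
$$

Now $\hat{\boldsymbol\beta}-\boldsymbol\beta_0=(X^T\hat T^T\hat TX)^{-1}X^T\hat T^T\hat T\bar{\mathbf e}$ and $X^T\hat T^T\hat TX\to a^2I_p$ in probability. Therefore $\sqrt n(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_G)=o_p(1)$, and (18) holds with equality. With (15), this proves (b). □

The last lemma limits how fast a polynomial with few terms can decay.

**Lemma 5** *Let $|S|=q<m$, $\tau=q^2/(m-q)$ and $\varepsilon>0$. For all integers $l_0\ge1$ and $L\ge0$, and every $\phi\in\mathcal P_S$,*

$$
\phi(l_0)^2\le(1+\varepsilon)^{2L}e^{2\tau(1+1/\varepsilon)}(\pi_q-1)\sum_{l=1}^{m-1}w_l\,\phi(l_0+L+l)^2 .
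$$

*Proof* We first reduce to consecutive powers. A generalized Vandermonde determinant is an ordinary Vandermonde determinant times a Schur polynomial, which is nonzero and has nonnegative coefficients. This has two consequences. A nonzero element of $\mathcal P_S$ has at most $q-1$ distinct positive zeros. Also, for any $k\le q-1$ distinct positive points $x_i$, the space $\mathcal P_S$ contains a polynomial $s(x)\prod_{i=1}^k(x-x_i)$, where $s\ne0$ has nonnegative coefficients.

Let $\phi$ minimize the sum in the lemma subject to $\phi(l_0)=1$, and let $x_1,\dots,x_k$ be its sign changes in $(l_0,\infty)$. Suppose that $k\le q-2$. Then $\mathcal P_S$ contains some $g(x)=s(x)(x-l_0)\prod_i(x-x_i)$. On the points of summation, $\phi g$ has one sign and is not identically zero. Since $g(l_0)=0$, this contradicts minimality.

Hence $k=q-1$, and $\phi(x)=P(x)s(x)/s(l_0)$ with $P\in\mathcal P_q$ and $P(l_0)=1$. As $s$ is nondecreasing on $(0,\infty)$, we have $|\phi|\ge|P|$ on $[l_0,\infty)$. It therefore suffices to treat $\mathcal P_q$. This space is translation invariant, so we need only bound $P(-L)^2/\|P\|_w^2$ for $P\in\mathcal P_q$.

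The $w$-orthonormal polynomial $P_k(l)$ of degree $k$ is proportional to $H_k(l-1)$, where $H_k$ is the Hahn polynomial with parameters $(0,1,m-2)$. Its hypergeometric series [7, Sect. 9.5] gives

$$
H_k(-1-L)=\sum_{j=0}^k\binom{L+j}{j}\frac1{j!}\prod_{i=0}^{j-1}\frac{(k-i)(k+2+i)}{m-2-i}.
$$

For $k<q$, every factor in the product lies in $[0,\tau]$. Also $\binom{L+j}{j}\le(1+\varepsilon)^L(1+1/\varepsilon)^j$ and $H_k(-1)\ge1$. Hence

$$
|P_k(-L)|\le(1+\varepsilon)^Le^{\tau(1+1/\varepsilon)}|P_k(0)| .
$$

By (7), $\sum_{k<q}P_k(0)^2=\pi_q-1$. The Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 3** Choose $\phi^{(m)}$ with at most $q$ terms whose loss is within $o(1)$ of $\bar R_m(q)$. Since $\phi=0$ is allowed, Lemma 2 applies. Use Lemma 5 with $\lfloor m/2\rfloor$ in place of $m$. If $q^2/m$ is bounded, then for fixed $l_0$ and $L$ and all large $m$,

$$
\phi^{(m)}(l_0)^2\le C_\varepsilon(1+\varepsilon)^{2L}\,\frac{q^2}{m}\sum_{l_0+L<l<2m/3}\phi^{(m)}(l)^2, \tag{19}
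$$

where $C_\varepsilon$ does not depend on $l_0$ or $L$.

*Part (a).* The sum in (19) is bounded by Lemma 2, so $\phi^{(m)}\to0$ pointwise. Lemma 2 then gives $\liminf\bar R_m(q)\ge\log(r_0/\sigma_\infty^2)$. The choice $\phi=0$ gives the matching upper bound.

*Part (b).* Sufficiency follows from Theorem 1. For necessity, suppose that $\bar R_m(q)\to0$ along a subsequence on which $q^2/m$ is bounded. Let $\phi^\dagger$ be the coefficients of the best linear predictor from the infinite past. They decay geometrically, because $\log f$ is analytic. By orthogonality,

$$
v_j=\sigma_\infty^2+\|\phi^{(m)}1_{[1,j-1]}-\phi^\dagger\|_f^2 .
$$

The nonnegative numbers $\log(v_j/\sigma_\infty^2)$ have an average tending to zero. So $v_j\to\sigma_\infty^2$ for some choice of $j=j(m)\ge2m/3$, and hence $\sum_{1\le l<2m/3}(\phi^{(m)}(l)-\phi_l^\dagger)^2\to0$. Passing to the limit in (19) gives

$$
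(\phi^\dagger_{l_0})^2\le C'_\varepsilon(1+\varepsilon)^{2L}\sum_{l>l_0+L}(\phi_l^\dagger)^2 .
$$

For small $\varepsilon$, the right side tends to zero as $L\to\infty$. Thus $\phi^\dagger=0$ and the errors are uncorrelated, contrary to the assumption.

*Part (c).* Take $\sigma_\infty^2=1$, and put $\eta_l=\sum_{k=0}^l\rho^{l-k}\psi_k$. The moving average representation of the errors gives $v_j=\sum_{l=0}^{j-1}\eta_l^2+\eta_{j-1}^2\rho^2/(1-\rho^2)$. Hence

$$
\sum_{j=1}^mv_j=\sum_{l=0}^{m-1}\Big(m-l+\frac{\rho^2}{1-\rho^2}\Big)\eta_l^2=\text{const}+\|A(\rho\delta_1-\phi)\|^2 .
$$

Here vectors are indexed by $1,\dots,m-1$, and $A$ is a positive diagonal matrix times $(\rho^{l-k}1_{k\le l})$.

The matrix $A$ is totally nonnegative, meaning that all its minors are nonnegative, because it is a positive diagonal rescaling of a triangular matrix of ones. The matrix with successive columns $\rho\delta_1,(l^0),(l^1),\dots$ is also totally nonnegative: after expansion along $\rho\delta_1$, each nonzero minor is a positive multiple of a generalized Vandermonde determinant. Denote the images of these columns under $A$ by $\mathbf a_{-1},\mathbf a_0,\mathbf a_1,\dots$. By the Cauchy–Binet formula, their Gram matrix $\Gamma$ is totally nonnegative. We must compare the distances from $\mathbf a_{-1}$ to the spans of $\{\mathbf a_s:s\in S\}$.

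Suppose that $0\le s<t$, $s\notin S$ and $t\in S$. Put $I=S\setminus\{t\}$, and let $\tilde{\mathbf a}_x$ be the residual of $\mathbf a_x$ after projection on the span of $\{\mathbf a_i:i\in I\}$. Since $q<m$, the principal minor $|\Gamma_I|$ is positive and $\tilde{\mathbf a}_s,\tilde{\mathbf a}_t$ are nonzero. For $x,y\notin I$, the minor of $\Gamma$ with rows $I\cup\{x\}$ and columns $I\cup\{y\}$ is

$$
\Delta_{x,y}=|\Gamma_I|\,|\tilde{\mathbf a}_x^T\tilde{\mathbf a}_y| .
$$

By Sylvester's identity [12, Chap. 1], $\Delta_{-1,s}\Delta_{s,t}-\Delta_{-1,t}\Delta_{s,s}$ equals $|\Gamma_I|$ times the minor with rows $I\cup\{-1,s\}$ and columns $I\cup\{s,t\}$. It is therefore nonnegative. With the Cauchy–Schwarz inequality, this yields

$$
\frac{|\tilde{\mathbf a}_{-1}^T\tilde{\mathbf a}_t|}{\|\tilde{\mathbf a}_t\|}\le\frac{|\tilde{\mathbf a}_{-1}^T\tilde{\mathbf a}_s|}{\|\tilde{\mathbf a}_s\|}.
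$$

So replacing $t$ by $s$ does not increase $V_m(S)$. Finitely many such replacements lead to $\{0,\dots,q-1\}$. □
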